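# From One Forecast to Many Prescriptions: The Sample Complexity of Predict-Then-Optimize

Claude

*Autonomous unpublished manuscript*

A common way to turn data into decisions is to forecast the distribution of an uncertain quantity and let each decision maker optimize against the forecast. We determine how much data this costs, in the worst case, relative to learning each decision end to end. For every class of decision rules, a forecast that must serve $2^B$ decision problems with regret $\epsilon$ needs about $\min\{B,M(\epsilon)\}/\epsilon^2$ additional observations. Here $M$ is a packing number of the covariate space, and the bounds match up to a logarithmic change of its argument. When nothing is known about the decision problem, a local reweighting of the data of the kind proposed by Bertsimas and Kallus attains this bound, so no forecasting method is essentially better. Yet it can need doubly exponentially more data than end-to-end learning, even when the optimal decision depends on a single feature. For affine rules and Lipschitz costs, the sample complexity is $\epsilon^{-2-\min\{d_x,\,d_y+d_z\}}$ up to logarithms, against $\epsilon^{-2}$ end to end. If one-way functions exist, efficient forecasters also fail on decision problems with short descriptions.

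## 1. Introduction

We study decision making with three ingredients:

a) An iid sample $S_N=\{(x^1,y^1),\dots,(x^N,y^N)\}$ of covariates $X\in\mathcal X$ and outcomes $Y\in\mathcal Y$.

b) A class $\mathcal F$ of decision rules $f:\mathcal X\to\mathcal Z$, such as affine rules or small trees, whose performance we wish to match.

c) A family $\mathcal C$ of cost functions $c(z;y)$, any one of which a decision maker may face.

Bertsimas and Kallus (2020) considered two ways to construct a decision:

$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^N w_{N,i}(x)\,c(z;y^i),\tag{1}$$

$$\hat z_N(\cdot)\in\arg\min_{f\in\mathcal F}\frac1N\sum_{i=1}^N c(f(x^i);y^i).\tag{2}$$

They favored (1), with weights taken from a predictive method, and proved it asymptotically optimal for several such methods. Their weights are computed without reference to $c$. Thus (1) is a special case of *predict-then-optimize*,

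$$\hat z_N(x)\in\arg\min_{z\in\mathcal Z}\int c(z;y)\,\hat\mu_x(dy),\tag{3}$$

in which one forecast $\hat\mu_x$ serves every cost. Construction (2) is *end to end*: it is retrained for each cost.

How much data is lost by forecasting first? And could a better forecaster, such as a deep generative model, recover the loss? Both questions concern the best possible method of the form (3). We show that, when $\mathcal C$ has $2^B$ members, its worst-case sample complexity is

$$N_B(\epsilon)\;\approx\;N^{\mathrm{e2e}}(\epsilon)+\frac{\min\{B,\,M(\epsilon)\}}{\epsilon^2}.\tag{4}$$

The first term is the end-to-end sample complexity. The number $M(\epsilon)$ counts the covariate values that $\mathcal F$ can tell apart at scale $\epsilon$. Unlike the packing numbers in the usual learning bounds, it enters without a logarithm.

Our contributions are as follows.

a) We prove (4) for every class $\mathcal F$ (Theorem 1). The lower bound uses only newsvendor costs and linear costs, and only instances in which $\mathcal F$ contains the full-information optimal rule.

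b) We construct weights of the form (1) that attain the term $M(\epsilon)/\epsilon^2$ for all costs and never look at the outcomes (Theorem 2). In this regime, local averaging is essentially optimal among all forecasting methods.

c) For rules that use one of $d$ binary features, we show that forecasting needs $2^{\Theta(d)}$ observations at fixed accuracy, where (2) needs $O(\log d)$ (Corollary 1).

d) We find the exact exponent for affine rules and Lipschitz costs, in all dimensions of covariates, outcomes, and decisions (Theorem 5).

e) When $B$ is small, (4) promises a small loss. We show that this promise cannot in general be kept in polynomial time, nor by any reweighting of observed outcomes (Theorems 6 and 7).

### 1.1. An Illustrative Example

Suppose $X$ is uniform on $K=2^{\Omega(d)}$ well-separated points of $\{0,1\}^d$. The outcome consists of the demands for $d$ products and a price shock $\xi=\pm1$. Demand for product $j$ equals $X_j$. The shock has conditional mean $a\,b(X)$, where $a$ is small and $b$ is a sign pattern unknown to the forecaster.

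Each product has a manager who solves a newsvendor problem. Her optimal order is $X_j$, which she could learn from $O(\log d)$ observations. A forecast that serves all of these managers must put most of its mass on the correct demand vector.

One more manager must accept or reject a contract. Its cost is the shock, less a hedge $a\,b(\cdot)$ written on the demand vector, plus or minus a small fee. The shock and the hedge cancel in conditional mean, so her optimal decision ignores $X$ altogether.

The forecast, however, already predicts the hedge. Unless it also predicts the shock, she sees gains and losses that do not exist, and she acts on them. The forecaster must therefore learn $b$ at most of the $K$ points, which takes order $K/a^2$ observations. None of these managers needs that information. It is required only because they share a forecast.

### 1.2. Relevant Literature

The comparison of sequential and integrated learning is a central theme of contextual optimization (Sadana et al. 2025). Elmachtoub and Grigas (2022) and Kallus and Mao (2023) develop cost-aware training. Hu, Kallus, and Mao (2022), Cameron et al. (2022), and Elmachtoub et al. (2023) compare the two approaches for given model classes or estimators; see also Hong et al. (2026). Our lower bounds apply to every distributional forecaster.

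The closest work is on *omnipredictors* (Gopalan et al. 2022) and decision calibration (Zhao et al. 2021). For binary outcomes, Okoroafor et al. (2025) show that serving many losses is nearly as cheap as serving one. For richer outcomes, Gopalan et al. (2024b) and Lu et al. (2025) give upper bounds that grow with the complexity of the losses. Hu, Peale, and Reingold (2022) relate a different goal, outcome indistinguishability, to metric entropy duality. Gopalan et al. (2024a) prove computational hardness for some notions of multiclass calibration. To our knowledge, the characterization (4), the optimality of local averaging, and our lower bounds on regret are new.

Our upper bounds build on known devices. Theorem 3 adapts the minimax proof of calibration (Hart 2022) and its combination with exponential weights (Noarov et al. 2023, Okoroafor et al. 2025), and we claim no novelty for that technique. The partition in Theorem 2 is in the spirit of the low-crossing constructions of Chazelle and Welzl (1989).

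## 2. From Forecasts to Prescriptions

### 2.1. The Model

Let $\mathcal Z=[0,1]^{d_z}$, and let $\|\cdot\|$ be the sup norm. To avoid questions of measurability, we take $\mathcal X$ and $\mathcal Y$ to be countable. When either is described as a cube, we mean its rational points. A *cost* is a function $c:\mathcal Z\times\mathcal Y\to[-1,1]$ that is 1-Lipschitz in $z$.

ASSUMPTION 1 (**Constants**). *$\mathcal F$ contains the constant rules $(0,\dots,0)$ and $(1,\dots,1)$.*

The *regret* of a prescription $\hat z_N$ is
$$\mathbb E\,c(\hat z_N(X);Y)-\inf_{f\in\mathcal F}\mathbb E\,c(f(X);Y).$$
The first expectation is over the sample, any randomization, and a fresh pair $(X,Y)$. Let $N^{\mathrm{e2e}}(\epsilon)$ be the least $N$ such that, for each cost, some learning algorithm has regret at most $\epsilon$ under every distribution.

DEFINITION 1. A *forecaster* is a randomized map from $(S_N,x)$ to a distribution $\hat\mu_x$ on $\mathcal Y$. An *$\epsilon$-solver* for $c$ maps each distribution $\mu$ to a decision whose expected cost under $\mu$ is within $\epsilon$ of the minimum. A forecaster *$\epsilon$-serves* $\mathcal C$ if each $c\in\mathcal C$ has an $\epsilon$-solver that, applied to $\hat\mu_X$, has regret at most $\epsilon$ under every distribution.

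Let $N(\epsilon,\mathcal C)$ be the least $N$ for which such a forecaster exists. Let $N_B(\epsilon)$ be the supremum of $N(\epsilon,\mathcal C)$ over families with $|\mathcal C|\le2^B$. The case $B=\infty$ allows the family of all costs.

The forecaster may know $\mathcal F$, $\mathcal C$, and $\epsilon$. It may use unlimited computation and generate outcomes that were never observed. It is only not told which member of $\mathcal C$ it is serving. We bound the expected regret of each cost separately. This asks less than a simultaneous guarantee, and so makes our lower bounds stronger.

DEFINITION 2. The *resolution* $M(r)$ of $\mathcal F$ is the supremum of those $K$ for which there are points $x_1,\dots,x_K\in\mathcal X$ and a finitely supported distribution $Q$ on $\mathcal F$ with
$$\rho_Q(x_s,x_t):=\mathbb E_{f\sim Q}\|f(x_s)-f(x_t)\|>r\qquad\text{for all }s\ne t.$$

### 2.2. The Price of Forecasting

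All proofs are given in the Supplement.

THEOREM 1 (**Sample Complexity**). *There is a universal constant $\kappa>0$ such that the following holds. Suppose Assumption 1 holds and $\mathcal Y$ is infinite. Let $0<\epsilon\le1/768$, $5\le B\le\infty$, and $\bar\epsilon=2^{11}d_z\,\epsilon\log_2(1/\epsilon)$. Then*
$$\max\Big\{N^{\mathrm{e2e}}(\epsilon),\ \kappa\,\frac{\min\{B,M(\bar\epsilon)\}}{\epsilon^2}\Big\}\ \le\ N_B(\epsilon)\ \le\ N^{\mathrm{e2e}}(\epsilon/2)+9\,\frac{\min\{B,\,d_z^2M(\epsilon/2)\}}{\epsilon^2}.$$

In words, each bit that the forecaster does not know about the decision problem can cost order $1/\epsilon^2$ observations. The charge stops only when there is enough data to treat each distinguishable region of covariate space separately.

Let $\mathcal F_d=\{0,1,x_1,\dots,x_d\}$ be the class of single-feature rules on $\mathcal X=\{0,1\}^d$, with $d_z=1$ and $d\ge2$.

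COROLLARY 1 (**Doubly Exponential Gap**). *For $\mathcal F_d$, infinite $\mathcal Y$, and all $\epsilon$ below a universal constant,*
$$N^{\mathrm{e2e}}(\epsilon)=O\Big(\frac{\log d}{\epsilon^2}\Big),\qquad \frac{\kappa\, e^{d/8}}{\epsilon^2}\le N_\infty(\epsilon)\le\frac{4\cdot 2^d}{\epsilon^2}.$$

For binary rules, the gap can be no worse than doubly exponential. A class of VC dimension $V$ has dual VC dimension below $2^{V+1}$ (Assouad 1983), and hence $M(r)\le(C/r)^{2^{V+1}}$ for $r\le1$ (Haussler 1995).

## 3. Forecasts That Attain the Bound

### 3.1. Local Averaging

Given the training covariates and a query $x$, we proceed as follows.

1. Draw a random partition of these $N+1$ covariates into at most $M(r)$ cells. Its distribution is constructed in Section 6. It ensures that every $f\in\mathcal F$ is, on average, within $r$ of a rule that is constant on each cell.
2. Retain each training point independently with probability $1/2$.
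3. Put equal weights on the retained points in the cell of $x$. If that cell has none, use all retained points. If no point is retained, use a fixed forecast.

For 1-Lipschitz rules on a cube, a fixed grid can play the role of the partition.

THEOREM 2 (**Local Averaging**). *For every cost and every distribution, exact optimization against this forecast has regret at most*
$$r+d_z\sqrt{M(r)/(N+1)}.$$

### 3.2. Reconciling Finitely Many Rules

When $\mathcal C$ is small, we can learn a rule for each cost and then find one forecast that does nearly as well as all of them.

THEOREM 3 (**Finite Families**). *If $|\mathcal C|\le2^B$ with $B\ge1$, then*
$$N(\epsilon,\mathcal C)\le N^{\mathrm{e2e}}(\epsilon/2)+\lceil 8B/\epsilon^2\rceil,$$
*and exact solvers suffice. If $\mathcal C$ has an $(\epsilon/4)$-net in sup norm consisting of at most $2^B$ costs, then $N(\epsilon,\mathcal C)\le N^{\mathrm{e2e}}(\epsilon/4)+\lceil 32B/\epsilon^2\rceil$.*

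## 4. Limits of Forecasting

### 4.1. The General Lower Bound

The next theorem makes the example of Section 1.1 work for every class of rules.

THEOREM 4 (**Lower Bound**). *Suppose Assumption 1 holds and $\epsilon\le1/768$. Let $K\le M(\bar\epsilon)$ be a positive integer with $|\mathcal Y|\ge2K$. There is a family $\mathcal C$ of at most $2^{5K}$ costs, each a newsvendor cost or linear in $z$, with*
$$N(\epsilon,\mathcal C)\ge\frac{K}{6\,(384\,\epsilon)^2}.$$
*This remains true if regret is required to be small only when $\mathcal F$ contains a full-information optimal rule.*

### 4.2. Lipschitz Costs

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$. Let $\mathcal F$ be the affine maps from $\mathcal X$ to $\mathcal Z$, and let $\mathcal C_{\mathrm{Lip}}$ be the costs that are also 1-Lipschitz in $y$. Here $N^{\mathrm{e2e}}(\epsilon)=O(\epsilon^{-2})$, by the Rademacher bounds of Bertsimas and Kallus (2020, Theorem 13 and Lemma 2).

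THEOREM 5 (**Exact Exponent**). *Let $D=\min\{d_x,\,d_y+d_z\}$. There are $\kappa',C'>0$, depending only on the dimensions, such that for all small $\epsilon$,*
$$\kappa'\,\frac{\epsilon^{-2-D}}{\log^D(1/\epsilon)}\ \le\ N(\epsilon,\mathcal C_{\mathrm{Lip}})\ \le\ C'\epsilon^{-2-D}.$$

A forecaster may thus choose between two curses of dimensionality, that of the covariates and that of the decision problem, but it cannot avoid both. In particular, a scalar outcome is no protection when decisions are high-dimensional.

### 4.3. Tractability

Theorem 3 suggests that costs with short descriptions are easy to serve. This is true of the sample size, but not of the running time. Call a forecaster *efficient* if it uses polynomially many observations and, in polynomial time, outputs a circuit that samples from $\hat\mu_x$.

THEOREM 6 (**Computation**). *Suppose one-way functions exist. There are $\epsilon>0$, classes $\mathcal F_d$ with $d=O(n)$, and families $\mathcal C_n$ of costs with $O(n)$-bit descriptions and polynomial-time evaluation, such that:*

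1. *each cost can be learned end to end to regret $\epsilon$, in polynomial time, from $O(\log n)$ observations;*
2. *some forecaster $\epsilon$-serves $\mathcal C_n$ from $O(n)$ observations;*
3. *no efficient forecaster $\epsilon$-serves $\mathcal C_n$ for all large $n$.*

Finally, although the form (1) is essentially optimal when $\mathcal C$ is rich, it can fail to benefit when $\mathcal C$ is small.

THEOREM 7 (**Reweighting**). *Let $\mathcal Y$ be infinite and let $\epsilon$ be a small universal constant. For $\mathcal F_d$ there is a family of at most $18d$ newsvendor costs that some forecaster $\epsilon$-serves from $O(\log d)$ observations. Every forecaster supported on $\{y^1,\dots,y^N\}$ needs $2^{\Omega(d)}$ observations to $\epsilon$-serve it.*

## 5. Concluding Remarks

A forecaster that knows nothing about the decision problem can, in the worst case, exploit only one property of a class of rules: which covariates those rules treat alike. Local averaging does exactly that. Any further benefit from sparse or linear structure in the *decision* requires information about the cost.

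This is consistent with the experiments of Bertsimas and Kallus (2020), in which forest weights ignored irrelevant features. There, the whole conditional distribution of $Y$ depended on few features. In our instances only the optimal decision does.

We do not know whether the logarithm in $\bar\epsilon$ is necessary. The proof of Theorem 5 uses costs that are not convex in $z$, and we leave the exact exponent for convex Lipschitz costs open.

## References

Assouad, P. 1983. Densité et dimension. *Ann. Inst. Fourier* **33**(3) 233–282.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Sci.* **66**(3) 1025–1044. Results are numbered as in arXiv:1402.5481.

Cameron, C., J. Hartford, T. Lundy, K. Leyton-Brown. 2022. The perils of learning before optimizing. *AAAI*.

Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

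Chazelle, B., E. Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** 467–489.

Elmachtoub, A. N., P. Grigas. 2022. Smart "predict, then optimize". *Management Sci.* **68**(1) 9–26.

Elmachtoub, A. N., H. Lam, H. Zhang, Y. Zhao. 2023. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. Preprint.

Goldreich, O., S. Goldwasser, S. Micali. 1986. How to construct random functions. *J. ACM* **33**(4) 792–807.

Gopalan, P., L. Hu, G. N. Rothblum. 2024a. On computationally efficient multi-class calibration. *COLT*.

Gopalan, P., A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. 2022. Omnipredictors. *ITCS*.

Gopalan, P., P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. 2024b. Omnipredictors for regression and the approximate rank of convex functions. *COLT*.

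Hart, S. 2022. Calibrated forecasts: The minimax proof. Preprint.

Håstad, J., R. Impagliazzo, L. A. Levin, M. Luby. 1999. A pseudorandom generator from any one-way function. *SIAM J. Comput.* **28**(4) 1364–1396.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**(2) 217–232.

Hong, L. J., W. Huang, X. Li. 2026. Contextual decision making: Predictive or generative. arXiv:2610.32584.

Hu, L., C. Peale, O. Reingold. 2022. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*.

Hu, Y., N. Kallus, X. Mao. 2022. Fast rates for contextual linear optimization. *Management Sci.* **68**(6) 4236–4245.

Justesen, J. 1972. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* **18**(5) 652–656.

Kallus, N., X. Mao. 2023. Stochastic optimization forests. *Management Sci.* **69**(4) 1975–1994.

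Kolmogorov, A. N., V. M. Tikhomirov. 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2) 3–86.

Lu, J., A. Roth, M. Shi. 2025. Sample efficient omniprediction and downstream swap regret for non-linear losses. *COLT*.

Noarov, G., R. Ramalingam, A. Roth, S. Xie. 2023. High-dimensional prediction for sequential decision making. Preprint.

Okoroafor, P., R. Kleinberg, M. P. Kim. 2025. Near-optimal algorithms for omniprediction. Preprint.

Sadana, U., A. Chenreddy, E. Delage, A. Forel, E. Frejinger, T. Vidal. 2025. A survey of contextual optimization methods for decision-making under uncertainty. *European J. Oper. Res.* **320**(2) 271–289.

Zhao, S., M. P. Kim, R. Sahoo, T. Ma, S. Ermon. 2021. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.

# Supplement

## 6. Proofs of the Upper Bounds

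We use the minimax theorem in the following form. If payoffs are bounded and one player has finitely many pure strategies, then the game has a value in finitely supported mixed strategies, and that player has an optimal strategy.

We also use Lemma 1 of Bertsimas and Kallus (2020), applied to constant rules. If $g_1,\dots,g_n$ are 1-Lipschitz on $\mathcal Z$ and the $\sigma$'s are independent uniform signs, then
$$\mathbb E\sup_{z\in\mathcal Z}\sum_{i=1}^n\sigma_ig_i(z)\le\mathbb E\sup_{z\in\mathcal Z}\sum_{i=1}^n\sum_{k=1}^{d_z}\sigma_{ik}z_k\le\frac{d_z\sqrt n}{2}.\tag{5}$$

*Proof of Theorem 2* Write $(x^0,y^0)$ for the fresh pair. We first construct the partition. Consider the finitely many maps $\pi$ of the set $\{x^0,\dots,x^N\}$ into itself that take at most $M(r)$ values.

Fix a finitely supported $Q$ on $\mathcal F$. A maximal subset of these points with pairwise $\rho_Q$-distances greater than $r$ has at most $M(r)$ elements. Mapping each point to a nearest element of this subset gives $\rho_Q(x^i,\pi(x^i))\le r$ for all $i$. By the minimax theorem, there is therefore a random $\pi$ such that
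$$\mathbb E\,\frac1{N+1}\sum_{i=0}^N\|f(x^i)-f(\pi(x^i))\|\le r\qquad\text{for all }f\in\mathcal F.\tag{6}$$
We choose its distribution as a function of the multiset of covariates alone. The cells are the level sets of $\pi$.

Now fix $c$ and $f$. By exchangeability, we may average the excess cost relative to $f$ over the $N+1$ choices of which pair is the query. By (6) and the Lipschitz property, replacing $f(x^i)$ with $f(\pi(x^i))$ changes the expectation of this average by at most $r$.

Condition on all the pairs and on $\pi$, and put
$$g_i(z)=c(z;y^i)-c(f(\pi(x^i));y^i).$$
Give all $N+1$ points independent signs, with $\sigma_i=1$ meaning that point $i$ is retained. For a cell $A$, let $\hat z_A$ be the decision computed for that cell from the retained points. When $i\in A$ is the query, its decision has the law of $\hat z_A$ given $\sigma_i=-1$.

Since $f(\pi(x^i))$ is constant on $A$, optimality of $\hat z_A$ gives $\sum_{i\in A}(1+\sigma_i)g_i(\hat z_A)\le0$. This holds trivially if $A$ has no retained point. Hence, by (5) and the symmetry of the signs,
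$$\sum_{i\in A}\mathbb E[g_i(\hat z_A)\mid\sigma_i=-1]=\mathbb E\sum_{i\in A}(1-\sigma_i)g_i(\hat z_A)\le-2\,\mathbb E\sum_{i\in A}\sigma_ig_i(\hat z_A)\le d_z\sqrt{|A|}.$$
By the Cauchy–Schwarz inequality, $\sum_A\sqrt{|A|}\le\sqrt{M(r)(N+1)}$. Dividing by $N+1$ completes the proof. □

*Proof of Theorem 3* Use the first $N^{\mathrm{e2e}}(\epsilon/2)$ observations to learn a rule $f_c$ for each $c\in\mathcal C$, and condition on these rules. Fix exact solvers $z_c(\mu)$, and put
$$\ell_c(\mu,x,y)=c(z_c(\mu);y)-c(f_c(x);y)\in[-1,1].$$

Let $\eta>0$. We claim that for each distribution $\lambda$ on $\mathcal C$ and each $x$, there is a finitely supported distribution $\Pi(\lambda,x)$ over forecasts with
$$\mathbb E_{\mu\sim\Pi(\lambda,x)}\sum_c\lambda_c\,\ell_c(\mu,x,y)\le\eta\qquad\text{for all }y.\tag{7}$$
By the Arzelà–Ascoli theorem, there is a finite $\mathcal Y_0\subset\mathcal Y$ such that each $y$ has some $y_0\in\mathcal Y_0$ with $|c(z;y)-c(z;y_0)|\le\eta/4$ for all $c\in\mathcal C$ and all $z$. Consider the game in which we choose $\mu$ and nature chooses $y\in\mathcal Y_0$. Against a mixed strategy $\nu$, the forecast $\mu=\nu$ has expected payoff at most zero, because $z_c(\nu)$ is optimal under $\nu$ for every $c$. So some mixture of forecasts has payoff at most $\eta/2$ on all of $\mathcal Y_0$. This proves (7).

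Run exponential weights over $\mathcal C$ on the remaining $T$ observations, with weights $\lambda_t$ and gains
$$G_{t,c}=\mathbb E_{\mu\sim\Pi(\lambda_t,x^t)}\ell_c(\mu,x^t,y^t).$$
For gains in $[-1,1]$, its regret is at most $\sqrt{2T\ln|\mathcal C|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). By (7), for small enough $\eta$,
$$\frac1T\sum_{t=1}^TG_{t,c}\le\eta+\sqrt{2B\ln2/T}\le\sqrt{2B/T}\qquad\text{for all }c.$$

At a query $x$, draw $t$ uniformly and then draw the forecast from $\Pi(\lambda_t,x)$. Since $\lambda_t$ is independent of $(x^t,y^t)$, the expected excess cost relative to $f_c$ equals $\frac1T\sum_t\mathbb EG_{t,c}$. This is at most $\epsilon/2$ when $T\ge8B/\epsilon^2$, which proves the first statement.

For the second, serve the net to accuracy $\epsilon/2$, and let each cost use the exact solver of a nearest member of the net. This is an $(\epsilon/2)$-solver, and the replacement adds at most $\epsilon/2$ to the regret. □

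## 7. Proofs of the Lower Bounds

### 7.1. The Hard Instances

A *coordinate rule* is a function $g=f_j$, the $j$th component of some $f\in\mathcal F$. Let $x_1,\dots,x_K$ be covariates, let $0<\rho\le1$, and let $Q'$ be a finitely supported distribution on coordinate rules with
$$\mathbb E_{g\sim Q'}|g(x_s)-g(x_t)|\ge\rho\qquad\text{for all }s\ne t.\tag{8}$$
Put $L=\lceil\log_2(64\min\{K,2/\rho\})\rceil$.

Fix a surjection $y\mapsto(S,\xi)$ from $\mathcal Y$ onto $\{1,\dots,K\}\times\{\pm1\}$. Our costs depend on $y$ only through $(S,\xi)$, so we identify outcomes with such pairs.

For $b\in\{\pm1\}^K$ and $0<a\le1$, let $\mathbb P_b$ be the distribution under which $S$ is uniform, $X=x_S$, and $\mathbb E[\xi\mid S]=ab_S$. Define
$$c_{g,\tau}(z;y)=\tau\,(g(x_S)-z_j)_++(1-\tau)(z_j-g(x_S))_+,\tag{9}$$
$$c_{b,\pm}(z;y)=\tfrac13\,z_1\,(\xi-ab_S\pm a/4).\tag{10}$$
In (9), $g=f_j$ ranges over the support of $Q'$, and $\tau$ ranges over $2^{-l-1}$ and $1-2^{-l-1}$ for $l=1,\dots,L$.

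Under $\mathbb P_b$, the rule $f$ has zero cost in (9). The conditional mean of (10) given $X$ is $\pm az_1/12$, so a constant rule is optimal for it. Thus $\mathcal F$ contains a full-information optimal rule in every instance that we use.

Below, $s$ is the index of the fresh covariate. We write $p=(p_1,\dots,p_K)$ for the forecast distribution of $S$, and $\hat\xi$ for the forecast mean of $\xi$.

LEMMA 1. *Suppose $\rho\ge1024L\epsilon$, and suppose a forecaster with $\epsilon$-solvers has regret at most $\epsilon$ under $\mathbb P_b$ for each cost (9). Then $\mathbb E[1-p_s]\le1/32$.*

*Proof* Fix $s$, the forecast, and $g=f_j$. Let $v=g(x_s)$, and let $V=g(x_S)$ with $S\sim p$. Put $W=(v-V)_+$ and
$$\omega_l=\max\{\omega\ge0:\ \mathbb P_p(W\ge\omega)\ge2^{-l}\}.$$
Let $\tau=2^{-l-1}$, let $\hat z$ be the decision for $c_{g,\tau}$, and let $R_l$ be its true cost. Thus $R_l\ge\tau(v-\hat z_j)_+$ and $\mathbb ER_l\le\epsilon$. We claim that
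$$\tau\omega_l\le R_l+\epsilon.\tag{11}$$

This is clear if $\omega_l=0$ or $\hat z_j\le v-\omega_l$. Otherwise, on the interval from $v-\omega_l$ to $\hat z_j$, the forecast cost has right derivative $\mathbb P_p(V\le z_j)-\tau\ge\tau$. Since $\hat z$ is $\epsilon$-optimal, $\tau(\hat z_j-v+\omega_l)\le\epsilon$. Adding $\tau(v-\hat z_j)\le R_l$ proves (11).

Since $\mathbb P_p(W>\omega_l)<2^{-l}$, integrating the tail of $W$ gives
$$\mathbb E_p\min\{W,\omega_L\}\le\sum_{l=1}^L2^{1-l}\omega_l\le4\sum_{l=1}^L(R_l+\epsilon).$$
The right side has expectation at most $8L\epsilon$. The levels $1-2^{-l-1}$ give the same bound for $(V-v)_+$. Let $T$ be the sum of the two truncated means, averaged over $g\sim Q'$. Then $\mathbb ET\le16L\epsilon$.

Each truncation lowers a mean by at most $2^{-L}$. Moreover, it does not affect any index $t$ with $p_t\ge2^{-L}$. By (8), these two facts give, respectively,
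$$\rho(1-p_s)\le T+2^{1-L},\qquad\rho(1-p_s-K2^{-L})\le T.$$
Hence $\mathbb E[1-p_s]\le16L\epsilon/\rho+2^{-L}\min\{K,2/\rho\}\le1/32$. □

LEMMA 2. *Suppose $a\ge384\epsilon$. Suppose that, under $\mathbb P_b$, we have $\mathbb E[1-p_s]\le1/32$, and the regret with $\epsilon$-solvers is at most $\epsilon$ for both costs $c_{b,\pm}$. Then $\mathbb P_b(b_s\hat\xi>a/8)\ge3/4$.*

*Proof* By Markov's inequality, $p_s\ge3/4$ with probability at least $7/8$. Let $E$ be the event that $p_s\ge3/4$ and $b_s\hat\xi\le a/8$. On $E$ we have $b_s\sum_tp_tb_t\ge1/2$, and so
$$b_s\Big(\hat\xi-a\sum_tp_tb_t\Big)\le-\frac{3a}8.$$

If $b_s=1$, the forecast coefficient of $z_1$ in $c_{b,+}$ is then at most $-a/24$. Every $\epsilon$-optimal decision has $z_1\ge1/2$, and hence has conditional regret at least $a/24$. If $b_s=-1$, the forecast coefficient in $c_{b,-}$ is at least $a/24$. Then $z_1\le1/2$, and the conditional regret is again at least $a/24$.

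The two conditional regrets are always nonnegative, and their expectations sum to at most $2\epsilon$. Therefore $\mathbb P_b(E)\le48\epsilon/a\le1/8$. □

The last lemma is the standard hypercube testing argument.

LEMMA 3. *Let $X$ be uniform on $K$ points, and let $\xi=\pm1$ have conditional mean $ab(X)$, where $a\le1/2$. Suppose the law of any other observed variables given $(X,\xi)$ does not depend on $b$. If, for every sign pattern $b$, an estimator based on $N$ observations recovers $b(X)$ at a fresh $X$ with probability at least $3/4$, then $N\ge K/(6a^2)$.*

*Proof* If two patterns differ at one point, the Kullback–Leibler divergence between their sample laws is
$$\frac NK\,a\ln\frac{1+a}{1-a}\le\frac{3Na^2}K.$$
By Pinsker's inequality, the success probability averaged over a uniform $b$ is at most $\frac12+\frac12\sqrt{3Na^2/(2K)}$. This is at least $3/4$ only if $N\ge K/(6a^2)$. □

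### 7.2. Proofs of the Theorems

*Proof of Theorem 4* Take $a=384\epsilon\le1/2$. Suppose first that $K\ge2$, and choose points and $Q$ as in Definition 2 with $r=\bar\epsilon$. Drawing $f\sim Q$ and a uniform coordinate gives (8) with $\rho=2^{11}\epsilon\log_2(1/\epsilon)$, which is necessarily less than 1.

By Carathéodory's theorem, applied to the vector of pairwise distances, we may take $Q'$ to have at most $K^2$ atoms. Since $L\le\log_2(1/\rho)+8\le2\log_2(1/\epsilon)$, we have $\rho\ge1024L\epsilon$.

Let $\mathcal C$ consist of the costs (9) and the costs (10) for all $b$. Since $L\le\log_2K+7$,
$$|\mathcal C|\le2LK^2+2^{K+1}\le2^{5K}.$$
If $K=1$, we use only the costs (10), and the conclusion of Lemma 1 holds trivially.

By Lemmas 1 and 2, any forecaster that $\epsilon$-serves $\mathcal C$ satisfies $\operatorname{sign}\hat\xi=b_s$ with probability at least $3/4$ under every $\mathbb P_b$. Lemma 3 gives the result. □

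*Proof of Theorem 1* The upper bound follows from Theorem 2 with $r=\epsilon/2$ and from Theorem 3. A forecaster followed by a solver is a learning algorithm, so $N_B(\epsilon)\ge N^{\mathrm{e2e}}(\epsilon)$. The remaining bound is Theorem 4 with $K=\min\{\lfloor B/5\rfloor,M(\bar\epsilon)\}$, or with arbitrarily large $K$ if this minimum is infinite. □

*Proof of Corollary 1* The end-to-end bound is the usual one for a class of $d+2$ rules. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. A greedy choice therefore gives a code with at least $e^{d/8}$ words and pairwise distances at least $d/4$. With $Q$ uniform on the coordinates, we obtain $M(r)\ge e^{d/8}$ for $r<1/4$. Also $M(r)\le2^d$ for all $r>0$. Now apply Theorems 1 and 2. □

*Proof of Theorem 6* Take a code $s\mapsto x_s$ from $\{0,1\}^n$ to $\{0,1\}^d$ with $d=O(n)$, constant relative distance $\rho$, and polynomial-time encoding (Justesen 1972). Then (8) holds with $K=2^n$ and $Q'$ uniform on the coordinates, and $L$ is bounded by a constant. Let $\mathcal Y=\{0,1\}^n\times\{\pm1\}$ and $a=1$. Fix a constant $\epsilon$ small enough for Lemmas 1 and 2.

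One-way functions yield pseudorandom functions $b:\{0,1\}^n\to\{\pm1\}$ with $n$-bit keys (Goldreich et al. 1986, Håstad et al. 1999). These can be evaluated in polynomial time. For a random key, no polynomial-time algorithm with oracle access distinguishes such a function from a uniformly random one with non-negligible advantage.

Let $\mathcal C_n$ consist of the costs (9) and the costs (10) for these functions $b$. Statement 1 follows by applying (2) to the $d+2$ rules. Statement 2 follows from Theorem 3.

Suppose statement 3 fails. Given oracle access to $b$, simulate a sample from $\mathbb P_b$ and run the forecaster at a fresh $x_s$. With a constant number of draws from the forecast, estimate $\hat\xi$ to within $1/8$ with probability $0.99$. If $b$ is pseudorandom, Lemmas 1 and 2 show that the sign of this estimate equals $b_s$ with probability at least $0.74$. If $b$ is uniformly random, this probability is at most $\frac12+N2^{-n}$. Querying $b_s$ therefore distinguishes the two cases, which is a contradiction. □

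*Proof of Theorem 7* Use the code from Corollary 1, so that $K\ge e^{d/8}$, $\rho=1/4$, and $L\le9$. There are at most $18d$ costs (9), and Theorem 3 serves them from $O(\log d)$ observations. A forecast supported on observed outcomes has $p_s=0$ unless the index $s$ occurs in the sample. Thus $\mathbb Ep_s\le N/K$, and Lemma 1 gives $N\ge31K/32$. □

## 8. Proof of Theorem 5

Throughout this section, constants depend only on $d_x$, $d_y$, and $d_z$.

**Upper bound.** An affine map between unit cubes is 1-Lipschitz in the sup norm, so $M(r)\le\lceil1/r\rceil^{d_x}$. Theorem 2 then gives $N=O(\epsilon^{-2-d_x})$. The family $\mathcal C_{\mathrm{Lip}}$ has an $(\epsilon/4)$-net of logarithmic size $O(\epsilon^{-d_y-d_z})$ (Kolmogorov and Tikhomirov 1959). Theorem 3 then gives $N=O(\epsilon^{-2-d_y-d_z})$.

For the lower bound, we encode part of the covariate in the location of the outcome. We encode the rest in the distribution of a short random label, which the decision variable is used to read.

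**The distributions.** Let $q=\min\{d_x,d_y\}$ and $k=D-q\le d_z$. For a small $a>0$, to be chosen below, put
$$m=\Big\lfloor\frac1{a\log(1/a)}\Big\rfloor,\qquad G=\{1/m,2/m,\dots,1\}.$$
Let $X=(u,v,0,\dots,0)$, with $(u,v)$ uniform on $G^q\times G^k$.

As in Corollary 1, choose words $\phi(v)\in\{0,1\}^n$ for $v\in G^k$, with $n=O(\log m)$ and pairwise relative distances at least $1/4$. The outcome is a symbol $(\xi,U,J,\beta)$. Under $\mathbb P_b$:

- $U=u$;
- $J$ is uniform on $\{1,\dots,n\}$, and $\beta=\phi_J(v)$;
- $\xi=\pm1$ has conditional mean $ab(u,v)$, independently of $J$.

We place the symbols on a product grid in $\mathcal Y$. The coordinate $y_1$ lists the $2nm$ values of $(U_1,J,\beta)$ at equal spacing, in $[0,\frac13]$ if $\xi=-1$ and in $[\frac23,1]$ if $\xi=1$. We set $y_j=U_j$ for $2\le j\le q$, and $y_j=0$ for $j>q$.

Functions of the symbol are extended to $\mathcal Y$ by multilinear interpolation, after projecting onto the bounding box of the grid. Each $y$ then acts as a mixture of symbols, so every forecast is equivalent to a forecast on symbols. The extension of $\xi$ is 6-Lipschitz. The extension of any function of size $O(a)$ has Lipschitz constant $O(anm)=O(1)$.

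For $t\in\mathcal Z$, define the tent function $\lambda_t(z)=(1-10m\|z-t\|)_+$. Within each cost below, the tents are positive on disjoint sets. Since $am=O(1)$, these costs are bounded and Lipschitz in both arguments, with constants that do not depend on $a$. A common rescaling puts them in $\mathcal C_{\mathrm{Lip}}$.

A forecaster that $\epsilon$-serves $\mathcal C_{\mathrm{Lip}}$ therefore has regret and solver error at most $\epsilon'=O(\epsilon)$ on the unscaled costs. Put $\theta=1/(80q)$ and $a=A\epsilon'$, where $A$ is a large constant.

**The forecast must locate the covariate.** Define the mismatch indicators
$$\Delta^j_t=\mathbb I[U_j\ne t]\quad(1\le j\le q,\ t\in G),\qquad\Delta^0_t=\mathbb I[\beta\ne\phi_J(t)]\quad(t\in G^k).$$
Let $t^*$ be the true value, which is $u_j$ for $j\ge1$ and $v$ for $j=0$. Then $\mathbb E[\Delta^j_t\mid X]$ is zero for $t=t^*$ and at least $1/4$ otherwise.

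Regard each $t$ as a point of $\mathcal Z$ by padding with zeros. (If $k=0$, the single point of $G^0$ becomes the origin.) For each $j$, consider the cost
$$c_j(z;y)=a\sum_t\lambda_t(z)\,(\Delta^j_t-\theta).$$
The affine rule $z=t^*$ is optimal, and the conditional regret of any $z$ is at least $a\theta(1-\lambda_{t^*}(z))$. Hence $\lambda_{t^*}(\hat z)\ge1/2$ except with probability $2/(A\theta)$.

Some decisions lie outside all tents and have cost identically zero, so the forecast cost of $\hat z$ is at most $\epsilon'$. When $\lambda_{t^*}(\hat z)\ge1/2$, it follows that the forecast mean of $\Delta^j_{t^*}$ is at most $\theta+2/A\le2\theta$. Thus, except with probability $2(q+1)/(A\theta)$,
$$\hat\mu_X(U\ne u)\le2q\theta,\qquad\int\Delta^0_v\,d\hat\mu_X\le2\theta.\tag{12}$$

**The forecast must then reveal $b$.** Let $\psi(z)$ be the piecewise linear function of $z_1$ that equals $-1$ on $[0,\frac15]$, $0$ on $[\frac25,\frac35]$, and $1$ on $[\frac45,1]$. Let $\lambda_{\mathrm{safe}}$ be the tent centered at $(\frac12,0,\dots,0)$. Since $k\le d_z$, we can place disjoint tents $\lambda_{s,t}$, for $s=\pm1$ and $t\in G^k$, inside the regions $\{\psi=s\}$. Define
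$$c_b(z;y)=\psi(z)\,\xi+2a\big(1-\lambda_{\mathrm{safe}}(z)\big)+a\sum_{s,t}\lambda_{s,t}(z)\Big(8\Delta^0_t-s\,b(U,t)-\frac74\Big).$$

At the center of tent $(s,t)$, this cost equals
$$s\xi+a\Big(\frac14-s\,b(U,t)+8\Delta^0_t\Big).\tag{13}$$
Under $\mathbb P_b$, the conditional mean of (13) is $a/4$ if $t=v$. Otherwise it is at least $-a+a(\frac14-1+2)=a/4$.

Outside all tents, the conditional mean is $\psi(z)\,ab(u,v)+2a\ge a$. Within tent $(s,t)$, the cost is a convex combination of (13) and $s\xi+2a$. Within the safe tent, the cost is $2a(1-\lambda_{\mathrm{safe}}(z))\ge0$ for every outcome.

So the center of the safe tent is optimal, with cost zero, and every decision outside that tent has conditional regret at least $a/4$. The prescribed decision therefore lies in the safe tent except with probability $4/A$.

When it does, its forecast cost is nonnegative, so every decision has forecast cost at least $-\epsilon'$. Apply this to (13) with $t=v$ and $s=b(u,v)$. If (12) also holds, then
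$$-\epsilon'\le s\hat\xi+a\Big(\frac14-1+4q\theta+16\theta\Big)\le s\hat\xi-\frac a2.$$
For large $A$, this forces $s\hat\xi>0$, and the exceptional probabilities sum to at most $1/4$.

Thus $\operatorname{sign}\hat\xi=b(u,v)$ with probability at least $3/4$, for every $b$. Lemma 3 with $K=m^D$ gives
$$N\ge\frac{m^D}{6a^2}\ge\kappa'\,\frac{\epsilon^{-2-D}}{\log^D(1/\epsilon)}.\qquad\square$$
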